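# INTERVENING WITHOUT DISCOVERING THE GRAPH: A DICHOTOMY FOR BOUNDED-DEGREE NETWORKED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ restless arms coupled by persistent nonlinear spillovers along an unknown directed graph. We ask when a pilot experiment whose length does not grow with $N$ suffices to plan a near-optimal campaign. We assume bounded degrees, spillover effects bounded away from zero, observed exposures, known local dynamics, a budget proportional to $N$, and a fixed-horizon campaign that starts from fresh states. The benchmark is the best policy in which each arm acts on its own history, designed with full knowledge of the network. Up to $O(N^{-1/2})$ per arm, it dominates every index policy.

We prove that a constant-length pilot suffices, for all local dynamics and rewards, if and only if deleting arbitrarily few edges per arm breaks the graphs into strongly connected pieces of bounded size. On planar and other minor-free networks with two-way edges, the per-arm loss after $n$ pilot rounds is $O(n^{-1/2}\log^2 n+N^{-1/2})$. For $N\ge n$ and noise of finite Fisher information, this rate is worst-case optimal up to the logarithmic factor, even among learners that are given the graph. These guarantees do not come from graph discovery, which needs order $\log N$ rounds even for identical arms and equal weights. The algorithm instead uses the spillovers to carry messages between arms that it never identifies as neighbors.

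## 1 INTRODUCTION

A restless multi-armed bandit (RMAB) models a planner who may treat $M$ of $N$ evolving arms in each round. The theory is built for large populations. Its standard solutions are index policies, which rank arms by scores computed from their own states. Its standard guarantees concern reward per arm as $N\to\infty$ (Whittle, 1988; Weber & Weiss, 1990).

Spillovers complicate this picture, because the right score for an arm depends on whom it influences. Anonymous (2026) recently introduced an RMAB with persistent nonlinear spillovers on an unknown directed graph. Their algorithm, N-GDOI, estimates the graph and plans against the estimate. Work on static bandits with unknown interference also estimates who influences whom (Agarwal et al., 2024; Wang et al., 2026; Gleich et al., 2026). The cost of this step grows with the population, since naming one neighbor takes $\log N$ bits. Yet the planner wants good interventions, and the graph is only a means to them. This raises the following question:

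> *On which unknown networks can a learner find near-optimal interventions in a number of rounds that does not depend on the population size?*

An example shows why this can be possible. Suppose the arms form hidden pairs, and the planner wants to treat the more influential member of each pair. The influence of arm $i$ can be measured only at its partner, whose identity is unknown. However, the learner can treat every arm in a pattern that encodes the influence measured there. The pattern spills back to $i$, where the learner reads it. The learner then knows the influence of $i$ and still does not know its partner.

We determine how far this idea extends, under the assumptions listed in the abstract. Our contributions are as follows:

- **Algorithm design.** *Spillover-Relay Planning* (SRP) turns the noisy nonlinear dynamics into a communication channel while respecting the budget. It uses the channel to divide the network into small blocks and to plan within them.
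- **An exact characterization.** Constant-length pilots suffice for all arm types exactly on *cyclically hyperfinite* graph families. These are the families that split into bounded strongly connected blocks after few edge deletions (Theorem 3).
- **An optimal rate.** On two-way minor-free networks, SRP loses $\widetilde O(n^{-1/2})$ per arm for all $N\ge n$. For noise of finite Fisher information, revealing the graph would improve the worst-case rate by at most a logarithmic factor in $n$ (Theorem 4).
- **Lower bounds on every graph.** For pilots shorter than $c\log N$, we bound the worst-case loss of every adaptive learner from below by two graph parameters. We also show that such pilots can neither recover the edges nor, in general, compete with unrestricted centralized feedback (Theorem 2).

## 2 PROBLEM FORMULATION

We use the dynamics of Anonymous (2026) and separate learning from evaluation.

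**Arms and interventions.** Arm $i\in[N]$ has a finite state $s_i^t$, a real exposure $z_i^t$, and an action $a_i^t\in\{0,1\}$. At most $M=\lfloor\beta N\rfloor\ge1$ arms are active per round, where $\beta\in(0,1)$. Each arm has a known *type* from a finite list. The type specifies an initial law, a reward $r_i(s_i,a_i,z_i)$, a transition kernel, and the emitted signal $x_i^t=g_i(s_i^t)+a_i^t\Delta_i(s_i^t)$.

**Unknown graph and exposure dynamics.** The unknown matrix $P\ge0$ has support graph $G=(V,E)$, with $i\to j$ when $P_{ij}>0$. Conditionally independently across arms,

$$z_j^{t+1}=\sigma\Big(\alpha z_j^t+\sum_iP_{ij}x_i^t\Big)+\eta_j^{t+1},\qquad s_j^{t+1}\sim\mathbb P_j(\cdot\mid s_j^t,a_j^t,z_j^{t+1}).\tag{1}$$

In-degrees and out-degrees are at most $d$. Nonzero weights, the increments $\Delta_i$, and the slope of the known link $\sigma$ on its reachable range are bounded away from zero. The noise is bounded and its law is Lipschitz under shifts. Assumptions 1 and 2 in Appendix B give the exact conditions, which cover identity, sigmoid and softplus links. We call $G$ *two-way* if $i\to j$ implies $j\to i$. The two weights may differ.

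**Observation protocol.** The learner runs an adaptive *pilot* of at most $n$ rounds and observes all states and exposures. It then runs a *campaign* of $H$ steps, starting from fresh independent draws from the initial laws. The campaign's value is $N^{-1}\mathbb E\sum_{h<H}\gamma^h\sum_ir_i(s_i^h,a_i^h,z_i^h)$, where $\gamma\in(0,1]$.

**Benchmark.** A *profile* $\theta$ gives each arm its own rule, which maps that arm's campaign history and private coins to an action. Let $J_P(\theta)$ be its value when the budget is not enforced. Let $U_{P,h}(\theta)$ be the expected fraction of active arms at step $h$. Define

$$V^\star(P)=\sup\{J_P(\theta):U_{P,h}(\theta)\le\beta\text{ for all }h<H\}.$$

The optimal profile may use full knowledge of $P$. Every index policy, with indices tailored to each arm and to $P$, has value at most $V^\star(P)+O(N^{-1/2})$ (Lemma 3). A learner's *gap* is $V^\star(P)$ minus its expected campaign value.

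A family $\mathcal G$ of graphs, closed under relabeling, is *learnable at constant length* if the following holds. For every $\varepsilon>0$ there are $n$, $N_0$ and an $n$-round learner whose gap is at most $\varepsilon$ on every instance with support in $\mathcal G$ and $N\ge N_0$.

## 3 SRP ALGORITHM

The learner keeps a separate memory for each arm. We say that an arm *sends* or *learns* something when the learner acts on, or updates, that memory.

**Communication through spillovers.** The arms take turns in groups of size at most $M$. In each round, the learner draws a fresh fair bit $c_t(w)$ for every possible message $w$. A transmitting arm with message $w$ plays $c_t(w)$. Arm $j$ accepts $w$ if the average of

$$(2c_t(w)-1)\,z_j^{t+1}\tag{2}$$

over some group's turn is large. The bits are fresh, so persistence and restless states cannot create a spurious correlation. The link is increasing, so genuine correlations cannot cancel.

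**Local estimation and partitioning.** Each arm draws a random $b$-bit ID, where $b$ does not depend on $N$. Many arms share each ID, but nearby arms rarely do. After some random probing, each arm broadcasts the signals it emitted, and the receivers estimate their incoming weights. The arms then run a partition protocol with block size $k$.

At the end, each arm holds a *description* $D$. This is an admissible weighted network on at most $k$ distinct IDs, with types, that includes the arm's own ID and type. An arm with malformed data uses the singleton description.

**Planning from descriptions.** The learner need not know which arms with the same description share a block. It chooses a *plan*, which assigns a profile to each description, and each arm follows the rule attached to its ID. For a constant $\Lambda$ given by Lemma 3, set

$$F_P(\theta)=J_P(\theta)-\Lambda\sum_{h<H}\big(U_{P,h}(\theta)-\beta\big)_+.\tag{3}$$

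The estimate $\widehat F$ uses the same formula, but computes each arm's reward and activation probabilities in the isolated network given by that arm's description.

**Algorithm 1** SRP: Spillover-Relay Planning

**Require:** accuracy $\varepsilon$, block size $k$, failure parameter $\delta$

1. Draw IDs, probe, and estimate incoming weights (Lemma 2).
2. Run the partition protocol of Appendix C.4, or that of Appendix C.8 for minor-free graphs.
3. Give each arm the description of its block.
4. Choose a plan that maximizes $\widehat F$ to within $1/N$.
5. Run the plan in the campaign, rejecting activation requests in excess of $M$.

## 4 THEORETICAL ANALYSIS

We first give a sufficient condition for short pilots and then prove matching obstructions. Constants $c,C$ may depend on the quantities in Assumptions 1 and 2, on $H,\gamma,\beta$, and on an excluded minor. They never depend on $N$, $n$ or the particular graph.

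**Graph parameters.** Define three quantities, each a number of edges divided by $N$:

- $\phi_G(k)$ counts the fewest edges between blocks in a partition into blocks of size at most $k$.
- $\psi_G(k)$ is the same minimum when every block must induce a strongly connected graph. Singletons are allowed.
- $\rho_G(\ell)$ counts the edges that lie on no directed cycle of length at most $\ell$.

A family $\mathcal G$ is *cyclically hyperfinite* if for every $\varepsilon>0$ there is $k$ such that $\psi_G(k)\le\varepsilon$ for all sufficiently large $G\in\mathcal G$. Replacing $\psi$ by $\phi$ gives ordinary hyperfiniteness (Elek, 2007).

**Theorem 1 (Sufficient pilot lengths).** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$.*

*(a) For every $k$ there is a pilot length $n(k,\varepsilon)$, independent of $N$, for which SRP has gap at most $C(\sqrt\varepsilon+N^{-1/2})$ whenever $\psi_G(k)\le\varepsilon$.*

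*(b) On every graph, $C(\log N+\varepsilon^{-2}\log(1/\varepsilon))$ rounds suffice for gap $C(\varepsilon+N^{-1/2})$.*

**Obstructions.** A centralized learner sees all $N$ arms and can adapt arbitrarily. The next result limits it on each individual graph.

**Theorem 2 (Limits of short pilots).** *Under Assumption 1, there are arm types A, B and C satisfying Assumption 2 with the following property. Let $H=2$ and $\beta=1/2$. Let $G$ have $N\ge2$ vertices and degrees at most $d$, and let $1\le n\le c\log N$. Consider any learner, even one told $G$ up to relabeling. In the worst case over admissible networks with support isomorphic to $G$:*

*(a) With type A, its gap is at least $\rho_G(n)/3-CN^{-1/4}$.*

*(b) With type B, its gap is at least $\phi_G((d+1)^n)^2/(8d)-CN^{-1/4}$.*

*(c) With type C, it falls short of the best unrestricted policy by at least $|E|/(3dN)-CN^{-1/4}$.*

*Moreover:*

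*(d) With any single arm type, equal weights and uniformly random labels, any list of $dN$ ordered pairs that it outputs contains at most $CN^{3/4}$ true edges in expectation.*

Part (a) says that an arm cannot be targeted for its influence unless evidence of that influence can flow back to it. Part (b) says that coordination requires small cuts. There is no other obstruction.

**Theorem 3 (Dichotomy).** *Fix a propagation mechanism satisfying Assumption 1. Let $\mathcal G$ be a family of graphs with degrees at most $d$, closed under relabeling. The following are equivalent:*

1. *$\mathcal G$ is learnable at constant length for every list of types satisfying Assumption 2 and all $H,\gamma,\beta$.*
2. *$\mathcal G$ is learnable at constant length for types A and B, with $H=2$ and $\beta=1/2$.*
3. *$\mathcal G$ is cyclically hyperfinite.*

**Remark 1 (Examples).** The criterion does not depend on the link, the persistence or the noise. Two-way rings, trees and lattices of any fixed dimension satisfy it. So does the grid with alternating one-way streets. One-way rings, acyclic graphs with $\Omega(N)$ edges, and expanders fail it. For these three families, Theorems 1(b) and 2 give a worst-case pilot length of $\Theta(\log N)$ at any small fixed accuracy.

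**Remark 2 (The benchmark).** An unrestricted policy can react to the current state of a particular neighbor. By Theorem 2(c), that benchmark is out of reach at constant length on every family with $\Omega(N)$ edges. A nontrivial characterization therefore requires a restricted benchmark.

**The rate on planar networks.** The pilot length in Theorem 1(a) is very large. A more careful protocol attains the statistical limit on minor-free graphs.

**Theorem 4 (Optimal rate on minor-free networks).** *Suppose Assumptions 1 and 2 hold, and $G$ is two-way and excludes a fixed minor. For every $n\ge2$, SRP has gap at most*

$$C\left(\frac{\log^2n}{\sqrt n}+\frac1{\sqrt N}\right).\tag{4}$$

*Conversely, suppose the noise also has finite Fisher information. Then there is an arm type, with $H=2$ and $\beta=1/2$, for which every learner has worst-case gap at least $c/\sqrt n$. This holds even when $G$ is a two-way matching revealed to the learner.*

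**Corollary 1 (Regret).** *Under the conditions of (4), consider $T$ episodes of horizon $H\ge2$, each starting from fresh states. There is a learner whose cumulative per-arm regret against $V^\star(P)$ is $O(T^{2/3}\log^2T+T/\sqrt N)$.*

**Remark 3 (Comparison of rates).** N-GDOI also has a $T^{2/3}$ bound. It is measured against a rollout oracle with a fixed continuation policy, and its estimation term contains $\sqrt{\log N}$. Corollary 1 competes with every graph-aware index policy and stays sublinear as $N\to\infty$. In exchange, it needs resets and restrictions on the graph and its weights. When $1\ll n\ll\log N$, the gap (4) vanishes, although by Theorem 2(d) almost no edges can be recovered.

## 5 CONCLUSION

For bounded-degree networks with detectable spillovers, learning to intervene can be much easier than discovering the graph. Constant-length pilots suffice for all arm types exactly on cyclically hyperfinite families. On large two-way minor-free networks, they attain the known-graph rate up to logarithms. The results are statistical: the constants can grow exponentially in $H$, and we do not claim that planning is computationally efficient. Unbounded degrees, fully saturated links and optimal rates in three-dimensional geometries remain open.

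## A RELATED WORK

**Learning under unknown spillovers.** The closest work is Anonymous (2026), whose model we adopt. For static outcomes, Agarwal et al. (2024) and Wang et al. (2026) obtain $T^{2/3}$ regret by sparse regression, and Gleich et al. (2026) sample the graph from a posterior. These works allow more general graphs than ours. To our knowledge, none of their unknown-graph guarantees is uniform in $N$ per arm. Linkerhägner et al. (2026) show that logarithmic observation time is necessary and sufficient to recover a class of Hawkes networks. Viviano & Rudder (2020) avoid graph recovery by using cluster-level experiments, but do not compete with policies tailored to each arm's position in the graph.

**Communication through actions.** Multiplayer bandit algorithms communicate through collisions (Boursier & Perchet, 2019). Our channel draws on shared random codebooks (Polyanskiy, 2017) and on message passing by noisy beeps (Davies, 2023). Those works connect separate agents. Here a single learner, who already sees all the data, needs the channel because it does not know which arms are adjacent.

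**Local computation.** Our general partition protocol is a variant of Hassidim et al. (2009). The minor-free protocol combines star merging (Czygrinow et al., 2008), alternation with separators (Levi & Ron, 2015), and control of block boundaries (Frederickson, 1987). See also Chang (2023).

The lower bounds combine the symmetry of anonymous networks (Angluin, 1980) with the method of types (Csiszár, 1998). The link between local coordination and hyperfiniteness appears in Hutchcroft et al. (2026). We prove the version we need using correlated sampling (Kleinberg & Tardos, 2002).

## B NOTATION AND ASSUMPTIONS

### B.1 Notation

The *upstream ball* of radius $R$ at $v$ consists of the vertices with a directed path of length at most $R$ to $v$. Downstream balls are defined in the same way. Both have at most $(d+1)^R$ vertices. We write $\|P\|_1=\sum_{ij}|P_{ij}|$. In an undirected graph, $e(A,B)$ counts edges between $A$ and $B$, and $\partial B$ is the set of edges leaving $B$.

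### B.2 Assumptions

**Assumption 1 (Propagation mechanism).** *The graph has no self-loops, and its in-degrees and out-degrees are at most $d$. Nonzero weights lie in $[w_{\min},w_{\max}]$, where $0<w_{\min}<w_{\max}$. Such networks are called admissible.*

*The innovations are i.i.d., bounded and centered, with $\mathrm{TV}(\eta,\eta+u)\le L_\eta|u|$. The persistence is $\alpha\in[0,1)$. A compact interval $\mathcal Z$ contains all initial exposures, and contains $\sigma(\alpha z+u)+\eta$ for all $z\in\mathcal Z$ and $u\in[0,dw_{\max}]$. On this range of arguments, $0<\kappa\le\sigma'\le L_\sigma$. Everything except $P$ is known.*

**Assumption 2 (Arm types).** *There are finitely many types, and each arm's type is known. Each type has a finite state space, an initial law, a measurable kernel and a bounded measurable reward. Its signals satisfy $0\le g\le g+\Delta\le1$ and $\Delta\ge\Delta_{\min}>0$.*

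## C PROOFS OF THE MAIN THEORETICAL RESULTS

### C.1 Proof of Broadcast and Local Estimation

**Lemma 1 (Spillover broadcast).** Suppose each arm holds an $\ell$-bit message, and let $\delta\le1/2$. A feasible procedure of $C(\ell+\log(1/\delta))$ rounds lets each arm recover the set of its in-neighbors' messages with probability at least $1-\delta$, conditionally on the earlier history.

*Proof.* Divide the arms into $q=\lceil N/M\rceil\le\lceil2/\beta\rceil$ groups of size at most $M$. Each group transmits for $m$ rounds as in Section 3, while the others are passive.

Fix a receiver $j$, a group and a word $w$, and condition on the past. If no transmitting in-neighbor of $j$ holds $w$, then $c_t(w)$ is independent of $z_j^{t+1}$, so (2) has mean zero. Otherwise, changing $c_t(w)$ from 0 to 1 raises the argument of $\sigma$ by at least $w_{\min}\Delta_{\min}$, whatever the other bits are. Then (2) has mean at least $\mu=\kappa w_{\min}\Delta_{\min}/2$.

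Accept $w$ when the average exceeds $\mu/2$. Exposures are bounded, so Azuma's inequality and a union bound give error probability at most $2q2^\ell e^{-cm}$. Take $m=\lceil C(\ell+\log(1/\delta))\rceil$. □

**Lemma 2 (Setup).** Let $0<\delta\le\varepsilon\le1/2$, and draw independent uniform IDs of $b=\lceil\log_2(3(d+1)^2/\delta)\rceil$ bits. After $C\varepsilon^{-2}\log^2(1/\delta)$ rounds, the following holds for each arm with probability at least $1-\delta$. The arm and its in-neighbors have distinct IDs, and it knows those IDs and the corresponding incoming weights to within $\varepsilon$.

*Proof.* The probability of an ID collision is at most $\delta/3$. Run $m=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil$ probes. In each probe, choose one of the $q$ groups uniformly and activate its members by independent fair coins. Afterwards, for each probe $t$, every arm broadcasts its ID and $x_i^t$, with error probability $\delta/(3m)$. Signals take finitely many values, so Lemma 1 gives the stated number of rounds.

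Fix $j$, and restrict $x^t$ to its in-neighbors. Let $\widehat w$ minimize $\|\Psi(w)\|_2$ over admissible weights, where

$$\Psi(w)=\frac1m\sum_t\big(\sigma(\alpha z_j^t+\langle w,x^t\rangle)-z_j^{t+1}\big)x^t.$$

Given the past, $\mathbb E\langle v,x^t\rangle^2\ge\Delta_{\min}^2\|v\|_2^2/(4q)$. Apply Azuma's inequality entrywise. With probability at least $1-\delta/3$, the matrix $m^{-1}\sum_tx^t(x^t)^\top$ has least eigenvalue at least $\lambda=\Delta_{\min}^2/(8q)$, and the true weights satisfy $\|\Psi(w^\star)\|_2\le\kappa\lambda\varepsilon/4$. On this event,

$$\kappa\lambda\|\widehat w-w^\star\|_2^2\le\langle\Psi(\widehat w)-\Psi(w^\star),\widehat w-w^\star\rangle\le2\|\Psi(w^\star)\|_2\|\widehat w-w^\star\|_2.$$

Hence $\|\widehat w-w^\star\|_2\le\varepsilon/2$. Round each weight to an admissible grid of mesh $\varepsilon/2$, so that it takes $O(\log(1/\varepsilon))$ bits. □

### C.2 Proof of Campaign Stability

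**Lemma 3 (Stability).** There is a constant $\Lambda$ such that, for all admissible $P,P'$ and all profiles $\theta$:

(a) $J_P(\theta)$ and $U_{P,h}(\theta)$ change by at most $C\|P-P'\|_1/N$ when $P$ is replaced by $P'$.

(b) Running $\theta$ and rejecting requests in excess of $M$ gives value at least $F_P(\theta)-CN^{-1/2}$.

(c) Suppose each arm computes an index from its own history, and the $M$ largest indices are activated, with ties broken by arm number. The value is at most $V^\star(P)+CN^{-1/2}$.

*Proof.* (a) Couple the two systems arm by arm. Suppose the histories of $j$ and of its in-neighbors in both graphs agree so far. Then the next exposure, state and action of $j$ can be made to agree except with probability $C\sum_i|P_{ij}-P'_{ij}|$. Each new disagreement spreads to at most $(2d+1)^H$ arms. Sum over arms and steps.

(b) Let $Y_h$ be the number of active arms at step $h$ when the budget is not enforced. Each action depends only on independent randomness in an upstream ball of radius $H$. It is therefore independent of all but $C$ other actions, and $\operatorname{Var}Y_h\le CN$.

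Run both systems with the same randomness. Let $D_h$ count the arms whose histories differ before the step-$h$ action. At most $2D_h+(Y_h-M)_+$ actions differ at that step. Thus $D_0=0$ and

$$D_{h+1}\le(d+1)\big(3D_h+(Y_h-M)_+\big).\tag{5}$$

The total reward difference is at most $C\sum_h(Y_h-M)_+$. Finally, $\mathbb E(Y_h-M)_+\le N(U_{P,h}(\theta)-\beta)_++C\sqrt N$.

(c) Construct a profile step by step. At step $h$, activate the arms whose pair (index, arm number) lies above a deterministic cutoff. Each such pair has probability at most one, so the cutoff can be chosen with $\mathbb EY_h\in[M-1,M]$. This profile is feasible for $V^\star$.

Its active set differs from its own top-$M$ set in $|Y_h-M|$ arms. Changing one index changes a top-$M$ set in at most two arms. So (5) holds between this profile and the index policy, with $|Y_h-M|$ in place of $(Y_h-M)_+$. The claim follows from $\mathbb E|Y_h-M|\le C\sqrt N$. □

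### C.3 Proof of Planning from Descriptions

Call a set $B$ of arms a *good block* if its members hold the same description $D$, and their IDs give a type-preserving isomorphism from $G[B]$ onto $D$ with weight errors at most $\varepsilon$. The *defect* $\mathsf e$ of a family of disjoint good blocks is the number of arms outside the blocks plus the number of edges not inside a block. The learner need not know this family.

**Lemma 4 (Planning).** If the pilot produces a family of good blocks with defect $\mathsf e$, then SRP has gap at most

$$C\big(\varepsilon+\mathbb E\mathsf e/N+k2^{-b/2}+N^{-1/2}\big).$$

*Proof.* Condition on the pilot and put $\varepsilon'=\varepsilon+\mathsf e/N$. Let $\widehat P$ carry the estimated weights inside the good blocks and have no other edges. Then $\|P-\widehat P\|_1\le CN\varepsilon'$. For any plan, $\widehat F$ and $F_{\widehat P}$ use identical terms for all arms in good blocks. By Lemma 3(a), the functions $\widehat F$, $F_{\widehat P}$ and $F_P$ agree to within $C\varepsilon'$ on all plans.

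We now show that a good plan exists. Fix a profile $\theta$ feasible for $V^\star(P)$. Let $m_D$ be the number of blocks in the family with description $D$. Independently for each $D$ with $m_D\ge1$, choose one of these blocks uniformly and assign its rules under $\theta$ to $D$. Assign other descriptions arbitrarily.

Under $\widehat P$, the expected total reward and activation counts of the good blocks equal those of $\theta$. The contribution of $D$ to an activation count lies in $[0,km_D]$, and is deterministic if $m_D=1$. The variance of the count is therefore at most

$$k^2\sum_{D:\,m_D\ge2}m_D^2\le2k^2Z,$$

where $Z$ counts ordered pairs of distinct arms with equal IDs. By Lemma 3(a) and (3), some plan has

$$F_{\widehat P}\ge J_P(\theta)-C\varepsilon'-Ck\sqrt Z/N.$$

SRP maximizes $\widehat F$ to within $1/N$. Take the supremum over $\theta$, apply Lemma 3(b), and use $\mathbb EZ\le N^22^{-b}$. □

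### C.4 Proof of Theorem 1

*Proof of (a).* Call an edge *short* if it lies on a directed cycle of length at most $k$. Let $G'$ be the undirected multigraph of short edges. Fix a reference partition witnessing $\psi_G(k)\le\varepsilon$. All edges inside its blocks are short, so at most $\varepsilon N$ edges are missing from $G'$.

Start with $W=V$. In each phase, every vertex of $W$ flips a fair coin. Consider each connected component $S$ of the heads in $G'[W]$. Declare $S$ a block, and remove it from $W$, if

$$|S|\le k\qquad\text{and}\qquad e(S,W\setminus S)\le\sqrt\varepsilon\,|S|.\tag{6}$$

To analyze a phase, intersect the reference blocks with $W$ and split them into $G'$-connected pieces. Their boundaries within $W$ sum to at most $2\varepsilon N$. The pieces violating (6) therefore contain at most $2\sqrt\varepsilon N$ vertices. Every other piece is removed with probability at least $p=2^{-(2d+1)k}$. Hence

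$$\mathbb E\big[|W_{\rm new}|\ \big|\ W\big]\le(1-p)|W|+2p\sqrt\varepsilon N.$$

After $\tau=\lceil p^{-1}\log(1/\varepsilon)\rceil$ phases, $\mathbb E|W|\le3\sqrt\varepsilon N$. By (6), the removals cut at most $\sqrt\varepsilon N$ short edges in total. The expected number of uncovered vertices and edges is thus at most $C\sqrt\varepsilon N$.

It remains to implement the process. A vertex's block is determined by its $G'$-ball of radius $\tau k$ and the coins there. The $G'$-neighbors of any vertex lie in its upstream ball of radius $k$ and are determined by that ball. So the upstream ball of radius $R=(\tau+1)k^2$ determines the block and its description.

After Lemma 2, each arm forms an entry with its ID, type, coins, in-neighbor IDs and estimated weights. In each of $R$ broadcasts, it forwards all entries it knows, up to $(d+1)^R$ of them. It learns its ball correctly unless there is an ID collision, a setup failure or a decoding error within upstream distance $R+1$.

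Choose $\delta$, depending only on $k$, $\varepsilon$ and the constants, so that this event has probability at most $\varepsilon/k$ and $k2^{-b/2}\le\varepsilon$. The blocks containing a failed arm then cover at most $\varepsilon N$ arms in expectation. The remaining blocks are good, so $\mathbb E\mathsf e\le C\sqrt\varepsilon N$. Apply Lemma 4. □

*Proof of (b).* Broadcast the true arm numbers with $\delta=N^{-2}$. This takes $C\log N$ rounds and reveals $G$ with probability at least $1-1/N$. Run the probes and estimator of Lemma 2 with $\delta=\varepsilon$. No signals need to be rebroadcast, since the learner now knows the in-neighbors. The estimate satisfies $\mathbb E\|\widehat P-P\|_1\le C(\varepsilon N+1)$. Maximize $F_{\widehat P}$ to within $1/N$ and apply Lemma 3. □

### C.5 Proof of the Reduction to Local Protocols

Fix $G$ and consider the following *query game*. Nature draws independent fair signs $(\xi_v)_{v\in V}$ and an independent uniform labeling $\pi:V\to[N]$. In each of $n$ rounds, the learner gives every arm a query from a fixed finite alphabet. Arm $\pi(v)$ returns a response from a fixed finite alphabet. The response is a fixed function of $v$, the round, and the signs and current queries at $v$ and its in-neighbors. Finally, the learner outputs a sign for each arm. Write $y_v$ for the output at $\pi(v)$.

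An arm's *record* lists its queries and responses so far. There are $K\le C^n$ possible records of length at most $n$. In a *local protocol*, every vertex draws its queries and output independently, with probabilities that depend only on its own record.

**Lemma 5 (Symmetry).**

(a) Fix $\xi$ and a deterministic learner. At any time, condition on the records indexed by arms and on the records indexed by vertices. Then $\pi$ is uniform among the bijections that match the two.

(b) Suppose the queries are binary. Let $\Phi=N^{-1}\sum_v\Phi_v$, where $|\Phi_v|\le d$ and $\Phi_v$ depends only on $\xi$ and $y$ at $v$ and its in-neighbors. Then every learner satisfies

$$\mathbb E\Phi\le\sup_{p\text{ local}}\mathbb E_p\Phi+C^n\sqrt{\log N/N}.$$

*Proof.* (a) Suppose $\pi$ produces the two arrays of records, and $\pi'$ also matches them. We show by induction on rounds that $\pi'$ produces the same arrays. The learner has seen the same past, so it issues the same queries to arms. Both bijections match the records, so each vertex receives the same query. It returns the same response, and that response matches the record of its arm. Thus all matching bijections are consistent with the conditioning, and they have equal prior probability.

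(b) We may fix the learner's randomness. Fix $\xi$ as well. Consider a class of $m$ vertices with the same record, and suppose that $r$ of the corresponding arms receive query 1. By (a), the chosen vertices form a uniform $r$-subset, independently across classes. A given subset has probability

$$\binom mr^{-1}\le(m+1)(r/m)^r(1-r/m)^{m-r},$$

because $r$ is a mode of the binomial law with parameters $m$ and $r/m$. The same applies to the final outputs.

The right side depends only on the vertex-indexed transcript. We may therefore average over the arm-indexed records, and multiply over classes and rounds. The probability of a vertex-indexed transcript is at most $(N+1)^K$ times its probability under the local protocol that uses its empirical frequencies $r/m$. There are at most $(N+1)^{2K}$ protocols with such frequencies, and this set does not depend on $\xi$. Hence, for $\lambda>0$,

$$\mathbb Ee^{\lambda\Phi}\le(N+1)^{3K}\sup_p\mathbb E_pe^{\lambda\Phi}.$$

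Under a local protocol, $\Phi$ is a function of independent variables, namely each vertex's sign and coins. Changing one vertex's variables changes $\Phi$ by at most $c_0=2d(d+1)^{n+1}/N$. Jensen's inequality and the bounded-differences inequality give

$$\mathbb E\Phi\le\sup_p\mathbb E_p\Phi+\frac{3K\log(N+1)}{\lambda}+\frac{\lambda Nc_0^2}{8}.$$

Optimizing over $\lambda$ proves the claim. □

### C.6 Proof of Theorem 2

**The three types.** Choose signal levels $0<x_-<x_+\le1$ and admissible weights $w_{-1},w_0,w_1$ whose six products are linearly independent over $\mathbb Q$. A generic choice works. Passive arms emit $x_-$ and active arms emit $x_+$. Give edge $u\to v$ the weight $w_{\chi_{uv}}$, where $\chi_{uv}\in\{-1,0,1\}$. Let $y_u=2a_u^0-1$ encode the first campaign action.

The input $I_v=\sum_uP_{uv}x_u$ takes finitely many values. By independence over $\mathbb Q$, it determines $\sum_{u\to v}\chi_{uv}y_u$. Fix a common initial exposure $z^0$. There is a polynomial $f$ such that, for every possible input,

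$$\mathbb E_\eta f\big(\sigma(\alpha z^0+I_v)+\eta\big)=\sum_{u\to v}\chi_{uv}y_u.$$

Indeed, $\sigma$ is injective, so the required values can be interpolated by a polynomial. The map $f\mapsto\mathbb Ef(\cdot+\eta)$ preserves leading terms, so it is invertible on polynomials.

The reward is zero at step 0 and $\zeta_vf(z_v^1)/\gamma$ at step 1, where the state stores the step and $\zeta_v$. For type A, $\zeta_v=1$. For type B, $\zeta_v=y_v$. For type C, $\zeta_v$ is a fair sign drawn with the initial state. In each case the campaign value is the expectation of

$$\Phi=\frac1N\sum_{u\to v}\zeta_v\chi_{uv}y_u.$$

Label the vertices uniformly at random, and reveal the exact inputs $I_v$ during the pilot. From them, the learner could simulate all states and exposures with the correct law. Every learner is therefore a learner in the query game. For $c$ small enough, the error in Lemma 5(b) is at most $CN^{-1/4}$, even with one extra round. It remains to compare local protocols with the benchmark, on average over $\xi$.

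*Proof of (a).* Set $\chi_{uv}=\xi_u$ on the $N\rho_G(n)$ edges that lie on no cycle of length at most $n$. Set $\chi_{uv}=0$ elsewhere.

The sign $\xi_u$ enters responses only at the heads $v$ of such edges out of $u$. In a local protocol, it can affect only records within downstream distance $n-1$ of those heads. That set excludes $u$, since otherwise the edge would lie on a cycle of length at most $n$. So $y_u$ is independent of $\xi_u$, and $\mathbb E_p\Phi=0$.

The benchmark can set $y_u=\xi_u$ on the $\lfloor N/2\rfloor$ vertices with the most such out-edges, and leave the rest passive. Its expected value is at least $\rho_G(n)/3$. □

*Proof of (b).* Set $\chi_{uv}=\xi_u\xi_v$. One of $y=\xi$ and $y=-\xi$ is within budget, so $V^\star\ge|E|/N$.

Fix a local protocol and put $q_v=\xi_vy_v$. Its expected shortfall from $|E|/N$ is

$$\mathcal L=\frac1{2N}\sum_{u\to v}\mathbb E(q_u-q_v)^2.$$

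For fixed coins, expand $q_v=\sum_S\widehat q_v(S)\prod_{w\in S}\xi_w$. Let $\mu_v(S)=\mathbb E\widehat q_v(S)^2$, averaging over the coins. By Parseval's identity, $\mu_v$ is a probability distribution. It is supported on subsets of the upstream ball of radius $n$ at $v$. Replacing $\xi$ by $-\xi$ leaves $y$ unchanged, so $q_v$ is odd and $\mu_v(\emptyset)=0$. Cauchy–Schwarz and Parseval give

$$\|\mu_u-\mu_v\|_1\le2\sqrt{\mathbb E(q_u-q_v)^2}.$$

Draw a shared sequence of independent uniform points $(S,t)\in2^V\times[0,1]$. Let $S_v$ be the set in the first point with $t<\mu_v(S)$. Then $\Pr(S_u\ne S_v)\le\|\mu_u-\mu_v\|_1$.

Group the vertices by the value of $S_v$. The group with value $S$ lies in the downstream ball of radius $n$ of any element of $S$. It therefore has at most $(d+1)^n$ vertices. Since $|E|\le dN$,

$$\phi_G((d+1)^n)\le\frac2N\sum_{u\to v}\sqrt{\mathbb E(q_u-q_v)^2}\le\sqrt{8d\mathcal L}.\qquad\square$$

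*Proof of (c).* Set $\chi\equiv1$, and let $\zeta_v=\xi_v$ be the initial campaign signs. Reveal them as the responses of one extra round. In a local protocol, $y_u$ depends on no sign except $\xi_u$, so $\mathbb E_p\Phi=0$.

An unrestricted policy that knows the graph can select at least $\min\{\lfloor N/2\rfloor,|E|/d\}\ge|E|/(3d)$ vertices with out-edges, without exceeding $\lfloor N/2\rfloor$. At each of them it sets $y_u$ to the sign of $\sum_{v:u\to v}\xi_v$, and it leaves the rest passive. A nonempty sum of independent fair signs has expected absolute value at least one. So this policy has value at least $|E|/(3dN)$. □

*Proof of (d).* Use the query game whose queries are the emitted signals and whose responses are the inputs. Both alphabets are finite. Fix the learner's randomness and condition as in Lemma 5(a), which fixes its list.

Consider a listed pair $(i,j)$ with $i\ne j$, where the record class of $i$ has at least $\sqrt N+1$ arms. Given $\pi^{-1}(j)$, the vertex $\pi^{-1}(i)$ is uniform over at least $\sqrt N$ choices. The pair is therefore an edge with probability at most $d/\sqrt N$. The smaller classes contain at most $K(\sqrt N+1)$ arms in total. So the expected number of true edges is at most $d^2\sqrt N+dK(\sqrt N+1)\le CN^{3/4}$. □

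### C.7 Proof of Theorem 3

*Proof.* Theorem 1(a) gives (3)⇒(1), and (1)⇒(2) is immediate. For (2)⇒(3), we first show that

$$\psi_G(k)\le\rho_G(\ell)+\ell(d+1)^\ell\phi_G(k).\tag{7}$$

Take a partition attaining $\phi_G(k)$, and refine each part into its strongly connected components. Consider an edge between two of the resulting blocks. Either it lies on no cycle of length at most $\ell$, or it lies on such a cycle that contains an edge between the original parts. The cycles of length at most $\ell$ through a given edge contain at most $\ell(d+1)^\ell$ edges. This proves (7).

Now assume (2) and fix $\varepsilon>0$. Apply Theorem 2(a) to a constant-length learner with sufficiently small gap. This gives $\ell$ such that $\rho_G(\ell)\le\varepsilon/2$ for all large $G\in\mathcal G$. With $\ell$ fixed, Theorem 2(b) similarly gives $k$ such that $\ell(d+1)^\ell\phi_G(k)\le\varepsilon/2$ for all large $G\in\mathcal G$. By (7), $\psi_G(k)\le\varepsilon$. □

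### C.8 Proof of the Minor-Free Partition Bound

Regard the two-way graph $G$ as undirected. For a fixed excluded minor, there are constants $a,c_s\ge1$ with the following properties.

- Every simple minor of $G$ has a vertex of degree at most $a$ (Mader, 1967). It can therefore be oriented with out-degrees at most $a$.
- Every $m$-vertex subgraph of $G$, with nonnegative vertex weights, has a set of at most $c_s\sqrt m$ vertices whose removal leaves components of at most half the total weight (Alon et al., 1990).

Let $L\ge2$ and $k=\lceil(128\,a\,d\,c_sL)^2\rceil$. Define $\omega(B)=|B|+L|\partial B|$. We maintain a partition into connected blocks with $\omega(B)\le k$, starting from singletons. Each phase has two steps.

**Merge.** Every block flips a fair coin. Each block $A$ with a neighbor chooses an adjacent block $A^+$ that maximizes $e(A,A^+)$. It joins $A^+$ if $A$ has tails, $A^+$ has heads, and $e(A,A^+)\ge|A|/L$. Call the resulting sets, including unchanged blocks, *stars*.

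**Split.** Within each star, repeatedly bisect any part with $\omega>k$, as described below. Then divide the parts into connected components.

**Lemma 6 (Partition).** Every star has at most $k$ vertices. After $\tau=\lceil8a\log L\rceil$ phases, the expected number of edges between blocks is at most $(d+8a)N/L$.

*Proof.* A star with center $B$ has at most $|B|+L|\partial B|\le k$ vertices, by the joining condition.

Let $X$ and $X'$ be the numbers of cut edges before and after merging. Orienting the graph of blocks shows that $X\le a\sum_Ae(A,A^+)$. Blocks with $e(A,A^+)<|A|/L$ contribute at most $N/L$ to the sum. Every other block joins with probability $1/4$, and different joins absorb disjoint edge sets. Given the current partition,

$$\mathbb EX'\le\Big(1-\frac1{4a}\Big)X+\frac N{4L}.\tag{8}$$

To bisect a part $B$ with $\omega(B)>k$, give each vertex weight one plus $L$ times its number of edges leaving $B$. The total weight is $\omega(B)$. Apply the separator theorem. Each component has weight at most $\omega(B)/2$. So does each separator vertex, since $1+dL\le k/2$.

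Group these items greedily into two sides, each of weight at least $\omega(B)/4$. Every edge between the sides touches the separator, so there are at most $s=dc_s\sqrt k$ such edges. Each new part has $\omega>k/4$, and the sum of $\omega$ grows by at most $2Ls\le k/8$. Both sides are nonempty, so splitting terminates. Passing to connected components cuts no further edges and does not increase $\omega$.

If a star $S$ undergoes $m$ bisections, then $mk/4\le\omega(S)+mk/8$. The number of newly cut edges in $S$ is therefore at most

$$ms\le\frac{8s\,\omega(S)}k\le\frac{\omega(S)}{16aL}.$$

Sum over stars, use $\sum_S\omega(S)=N+2LX'$, and apply (8):

$$\mathbb EX_{\rm new}\le\Big(1+\frac1{8a}\Big)\mathbb EX'+\frac N{16aL}\le\Big(1-\frac1{8a}\Big)X+\frac NL.$$

Iterating from $X\le dN$ proves the lemma. □

### C.9 Proof of Theorem 4

*Proof of the upper bound.* Put $L=1/\varepsilon$ and run Lemma 2. Each arm can then address its neighbors separately, by broadcasting its own ID with at most $d$ pairs (recipient ID, payload).

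**Sharing within a connected set.** Suppose at most $k$ connected arms each hold one token. In every step, each arm forwards one token that it knows and has not yet sent. All arms know all tokens after $2k$ steps (Topkis, 1985).

To check this, fix a token. After $t$ steps, an arm at distance $h$ from its source has either sent that token or sent at least $t-h$ tokens. This is clear at the source. Elsewhere it follows by induction on $t$: an arm that would fall behind holds an unsent token from its neighbor at distance $h-1$. Take $t=h+k$.

**Implementing a phase.** Between phases, each arm marks the neighbors that lie in its own block. In each phase it draws a fresh uniform tag in $[0,1]$, of which it transmits the first $b$ bits. The phase runs as follows.

1. Each block shares its tags and coins. Its name is its least tag, and its coin is that member's coin.
2. Each arm sends its tag, block name and block coin to its neighbors.
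3. Each block shares the received lists and decides whether to join, breaking ties by name. A joining block notifies its center across their common edges. Blocks with tails ignore such notices.
4. Each star shares its members' lists of neighbor tags. All members compute the same split, ordering vertices by tag, and update their marks.

Stars are connected and have at most $k$ vertices, so a phase takes $O(k)$ broadcasts of $O(b)$ bits. After the last phase, each block shares its permanent IDs, types and estimated internal weights. Including setup, the number of rounds is at most

$$C\big(\varepsilon^{-2}\log^2(1/\delta)+\tau k\log(1/\delta)\big).\tag{9}$$

**Errors.** When $N$ is large some arms will fail, so we must bound the spread of errors. Call an arm *faulty* if its setup fails or it misdecodes a broadcast. This has probability at most $C\tau k\delta$. Links between nonfaulty arms are exact.

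Compare the real run with an ideal run that uses the same coins, exact tags and perfect links. At the start of a phase, let $\mathcal N(v)$ be the union of the ideal blocks within distance three of the block of $v$, in the graph of blocks. Its size is at most $Q=k(dk+1)^3$. The relation $u\in\mathcal N(v)$ is symmetric and independent of the fresh tags.

The star of $v$ lies within block distance two. Its formation depends only on those blocks and on the names and coins of their neighbors. So $v$ ends the phase with the ideal marks provided that, throughout $\mathcal N(v)$, the old marks are correct, no arm is faulty, and the truncated tags are distinct. Let $S_t$ be the expected number of arms with wrong marks after $t$ phases. Then $S_0=0$ and

$$S_{t+1}\le Q(S_t+C\tau k\delta N)+Q^22^{-b}N.$$

Hence $S_\tau\le C\tau^2kQ^{\tau+1}\delta N$.

A final ideal block is good unless it contains a faulty arm, wrong marks, or a collision of permanent IDs. The ideal partition is independent of those IDs, so a given block has a collision with probability at most $k^22^{-b}$. Since $\tau$ and $\log Q$ are $O(\log L)$, we can choose $\log(1/\delta)=O(\log^2L)$ so that the blocks that are not good cover at most $\varepsilon N$ arms in expectation, and so that $k2^{-b/2}\le\varepsilon$.

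Lemma 6 now gives $\mathbb E\mathsf e\le C\varepsilon N$. By Lemma 4, the gap is at most $C(\varepsilon+N^{-1/2})$. By (9), the pilot has length at most $C\varepsilon^{-2}\log^4(1/\varepsilon)$. Take $\varepsilon=C'\log^2n/\sqrt n$ with $C'$ large. If this exceeds $1/2$, then (4) follows from the boundedness of rewards. □

*Proof of the lower bound.* Take $\lfloor N/2\rfloor$ known pairs $\{v,v'\}$ and signals $x_i=a_i$. Let $\bar w$ be the midpoint of the weight interval. For a small $\varepsilon>0$ and independent fair signs $\xi_v$, set $P_{v'v}=\bar w$ and $P_{vv'}=\bar w+\varepsilon\xi_v$.

All initial exposures equal $z^0$. Activation at step 0 costs $\sigma(\alpha z^0+\bar w)-\sigma(\alpha z^0)$, and each arm earns $z_i^1/\gamma$ at step 1. Activating $v'$ has no net effect. The net effect of activating $v$ has sign $\xi_v$ and magnitude at least $\kappa\varepsilon$. The benchmark can activate exactly those $v$ with $\xi_v=1$.

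Flipping $\xi_v$ changes only the conditional law of the exposure at $v'$, by a shift of at most $2L_\sigma\varepsilon$. If the noise has Fisher information $\mathcal I$, a shift by $u$ has Hellinger affinity at least $1-\mathcal Iu^2/8$. Integrating round by round, the two pilot laws have affinity at least $(1-\mathcal IL_\sigma^2\varepsilon^2/2)^n$.

For $\varepsilon=c/\sqrt n$ with $c$ small, their total variation distance is at most $1/2$. The learner therefore acts wrongly at each $v$ with probability at least $1/4$. Its average gap is at least $\lfloor N/2\rfloor\kappa\varepsilon/(4N)\ge\kappa\varepsilon/12$. □

### C.10 Proof of Corollary 1

*Proof.* The pilot's analysis uses only the conditional law (1) of the next exposure given the current state. It therefore remains valid if states are reset between rounds. Use one transition from each of the first $n=\lceil T^{2/3}\rceil$ episodes as the pilot, and run the resulting plan in the remaining episodes. The first part costs at most $Cn$ per arm. By (4), the second costs at most $CT(n^{-1/2}\log^2n+N^{-1/2})$. □
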